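# Live Scheduling

Claude

*Autonomous unpublished manuscript*

## On–Line Algorithms and LP Lower Bounds under Precedence Constraints

**Abstract.** Schulz and Skutella relax the general constrained one-machine problem $1|\,r_j, prec\,|\sum w_jC_j$ to a time-indexed linear program with soft precedence constraints, and they round its solution by showing it in slow motion. Slow motion never looks ahead, but the linear program does. We ask what it costs to solve this program, and to compete with its value, when a job and the list of its predecessors become known only at the job's release date.

We show that optimizing one period at a time loses at most the golden ratio, and that no on-line algorithm, even a randomized one, loses less. For nonpreemptive schedules, the best ratio to the LP value that a deterministic on-line algorithm can guarantee is exactly $3.521\ldots$, compared with exactly $\sqrt e/(\sqrt e-1)=2.541\ldots$ off-line.

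With another parameter value, our nonpreemptive algorithm is $2.903$–competitive against the optimum schedule. It is deterministic and runs in polynomial time. The best deterministic ratio known before was 3 and required exact solutions to NP-hard subproblems. No deterministic algorithm has a ratio below $2.618$. Assuming P $\neq$ NP and the Bansal–Khot variant of the Unique Games Conjecture, no deterministic polynomial-time algorithm has a ratio below $2.839$.

## 1 Introduction

This paper has two main results. First, we determine how well the LP relaxation of Schulz and Skutella [SS97] can be solved on-line. The optimal competitive ratio is the golden ratio $\varphi=(1+\sqrt5)/2$. Second, we give a deterministic polynomial-time on-line algorithm for nonpreemptive one-machine scheduling with release dates and precedence constraints to minimize the total weighted completion time. Its competitive ratio is at most $1+\sqrt{\varphi+2}<2.903$. To our knowledge, the best previous deterministic bound, even with unlimited running time, is 3 [BKL21].

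Both results start from an observation about [SS97]. To show the first $t$ time units of a schedule $\beta$ times slower, one needs only the first $t/\beta$ time units of the original. It is the computation of the LP solution that needs the future. Without precedence constraints even this is harmless: always processing a job with largest ratio $w_j/p_j$ solves the LP, and the on-line algorithms of Goemans et al. [GQS+02] rest on this fact. We have not found the corresponding question for soft precedence constraints in the literature.

We use the following model. Each job $j$ in a set $J$ of $n$ jobs has an integral processing time $p_j\geqslant1$, an integral release date $r_j\geqslant0$, and a weight $w_j\geqslant0$. Precedence constraints form a partial order $\prec$, and $j\prec k$ implies $r_j\leqslant r_k$. An on-line algorithm learns of job $k$ at time $r_k$, together with $p_k$, $w_k$, and the set of its predecessors. These may have been released much earlier. A schedule processes one job at a time without interruption, respects release dates and precedence constraints, and has value $\sum_j w_jC_j$, where $C_j$ is the completion time of $j$. We write OPT for the optimum value and $Z_{LP}$ for the value of the relaxation. An algorithm is *$\rho$–competitive* if its (expected) value is at most $\rho$ times the off-line optimum of the problem it solves. Randomized algorithms face an oblivious adversary.

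Off-line, the performance guarantee $e+\varepsilon$ of [SS97] was improved to $\sqrt e/(\sqrt e-1)$ by Skutella [Sku16] and to $2+\varepsilon$ by Sitters and Yang [SY18]. Bansal and Khot [BK09] exclude guarantees below 2 under a variant of the Unique Games Conjecture. On-line and without precedence constraints, the optimal deterministic ratio is 2 [HV96, AP04]. With precedence constraints, the doubling framework of [HSSW97, CPS+96] gives ratio 4. Bienkowski, Kraska, and Liu [BKL21] improved this to 3, and to $2.443$ with randomization. These bounds hold even on unrelated machines, but the algorithms solve NP-hard subproblems exactly. The non-clairvoyant algorithms of [GGKS19, JW23] need preemption, and those of [JW23] do not allow release dates.

Our nonpreemptive algorithm lets each new job pour its weight over itself and its predecessors. The resulting levels serve as priorities. They are an on-line substitute for the densities in Sidney's decomposition [Sid75], which underlies the 2–approximation algorithms of [CM99, MQW03]. Passing weight to predecessors is also the idea of the round-robin rule of Jäger and Warode [JW23]. In addition, a job may start only after a fixed multiple of its length has elapsed. This waiting rule is taken from [HV96, AP04]. The analysis cuts the weights into layers and treats each layer as a queue.

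Measured against $Z_{LP}$, this algorithm is optimal among all deterministic on-line algorithms. Measured against OPT, a gap remains: we prove a lower bound of $\varphi+1=2.618\ldots$ for deterministic algorithms, and a conditional lower bound of $2.839\ldots$ for those that run in polynomial time.

In Sect. 2, we solve the relaxation on-line. The nonpreemptive algorithm follows in Sect. 3. Section 4 contains the lower bounds for nonpreemptive scheduling and the exact off-line gap of the relaxation.

## 2 Shooting the Movie Live

We write the relaxation of [SS97], which extends one of Dyer and Wolsey [DW90], in cumulative variables. For $t=0,1,2,\ldots$, let $x_j(t)$ be the fraction of job $j$ that is completed by time $t$.

$$
\begin{aligned}
(LP)\qquad \text{minimize}\quad & \sum_{j\in J} w_jC_j^{LP}\\
\text{subject to}\quad & x_j(t)=0 \text{ for } t\leqslant r_j,\quad x_j(t)=1\text{ for all large } t && (1)\\
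& x_j(t)\leqslant x_j(t+1) && (2)\\
& \sum_{j\in J} p_j\bigl(x_j(t+1)-x_j(t)\bigr)\leqslant 1 && (3)\\
& x_j(t)\geqslant x_k(t)\quad\text{for } j\prec k && (4)\\
& C_j^{LP}=\frac{p_j-1}{2}+\sum_{t\geqslant0}\bigl(1-x_j(t)\bigr) && (5)
\end{aligned}
$$

The original variables are $y_{jt}=p_j(x_j(t+1)-x_j(t))$, and (4) are the soft precedence constraints. We omit the explicit planning horizon, since idle capacity can always be filled. A schedule with integral starting times induces a feasible solution with $C_j^{LP}=C_j$, and some optimum schedule has integral starting times.

An on-line algorithm for $(LP)$ must fix $x(t+1)$ knowing only the jobs in $R_t=\{j: r_j\leqslant t\}$. For a set $R\subseteq J$ that is closed under taking predecessors, let

$$O(R)=\{z\in[0,1]^J : z_j\geqslant z_k \text{ for } j\prec k,\ \ z_j=0\text{ for } j\notin R\}.$$

> **Algorithm** MYOPIC
> **Input:** jobs and their predecessors, revealed over time.
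> **Output:** feasible solution to $(LP)$.
>
> Set $x(0)=0$. For $t=0,1,\ldots$, choose $x(t+1)\in O(R_t)$ so as to maximize $w\cdot x(t+1)$ subject to (2) and (3). Among the maximizers, take one that satisfies (3) with equality or completes all jobs in $R_t$.

Such a maximizer exists because the weights are nonnegative. Like $(LP)$ itself, the algorithm treats every period separately, so we do not claim a polynomial running time for it.

For $\theta\geqslant0$ let $f_\theta(z)=(w-\theta p)\cdot z$, and for $x\in O(R)$ define

$$F_{x,R}(\theta)=\max\{f_\theta(z-x) : z\in O(R),\ z\geqslant x\}.$$

This function is convex, piecewise linear, nonincreasing, and zero for large $\theta$. Let $\ell_{x,R}$ be the negative of its right derivative. Then $\ell_{x,R}$ is nonnegative and nonincreasing, and $F_{x,R}(\theta)=\int_\theta^\infty\ell_{x,R}$. We think of $\ell_{x,R}(\theta)$ as the amount of outstanding work that earns more than $\theta$ per time unit. By LP duality, the largest weight that can be gained from $x$ with $u$ units of work is

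$$\min_{\theta\geqslant0}\bigl(\theta u+F_{x,R}(\theta)\bigr)=\int_0^\infty\min\{u,\ell_{x,R}(\theta)\}\,d\theta. \tag{6}$$

The next lemma describes how $\ell$ changes. Its proof uses standard lattice arguments [Top78]. We write $\vee$ and $\wedge$ for the componentwise maximum and minimum.

**Lemma 1.** *Let $R\subseteq R'$ be closed under taking predecessors, and let $x\in O(R)$. Then:*

*a) $\ell_{x,R'}\geqslant\ell_{x,R}$;*

*b) $F_{x,R'}-F_{x,R}\geqslant F_{0,R'}-F_{0,R}$;*

*c) if one step of* MYOPIC *with job set $R$ leads from $x$ to $x'$, then $\ell_{x',R}=(\ell_{x,R}-1)^+$.*

*Proof.* For $z\in O(R')$ and $z'\in O(R)$ we have $z\vee z'\in O(R')$ and $z\wedge z'\in O(R)$.

For part a), let $\theta<\theta'$, let $z$ attain $F_{x,R'}(\theta')$, and let $z'$ attain $F_{x,R}(\theta)$. With $v=(z-z')^+$ we have $z\vee z'=z'+v$ and $z\wedge z'=z-v$. Hence

$$F_{x,R'}(\theta)+F_{x,R}(\theta')\geqslant f_\theta(z'+v-x)+f_{\theta'}(z-v-x)\geqslant F_{x,R}(\theta)+F_{x,R'}(\theta').$$

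Thus $F_{x,R'}-F_{x,R}$ is nonincreasing, which is the claim.

For part b), let $z$ attain $F_{0,R'}(\theta)$ and let $z'$ attain $F_{x,R}(\theta)$. Then

$$F_{x,R'}(\theta)+F_{0,R}(\theta)\geqslant f_\theta\bigl((z\vee z')-x\bigr)+f_\theta(z\wedge z')=F_{x,R}(\theta)+F_{0,R'}(\theta).$$

In part c), suppose first that $x'$ completes $R$. Then $\ell_{x',R}=0$. Moreover, $\ell_{x,R}\leqslant1$ because at most one unit of work was left.

Otherwise $p\cdot(x'-x)=1$. Let $\theta_1$ attain the minimum in (6) for $u=1$. Then $x'$ attains $F_{x,R}(\theta_1)$. Furthermore, $\ell_{x,R}\geqslant1$ on $[0,\theta_1)$ and $\ell_{x,R}\leqslant1$ on $[\theta_1,\infty)$.

For $\theta\geqslant\theta_1$, every $z\in O(R)$ with $z\geqslant x'$ satisfies $f_\theta(z-x')\leqslant f_{\theta_1}(z-x')\leqslant0$. So $\ell_{x',R}(\theta)=0$.

For $\theta<\theta_1$, let $z$ attain $F_{x,R}(\theta)$ and put $v=(x'-z)^+$. Since $x'-v=x'\wedge z$ is feasible and $x'$ is optimal for $\theta_1$, we get $f_\theta(v)\geqslant f_{\theta_1}(v)\geqslant0$. Therefore $z+v=z\vee x'$ attains $F_{x,R}(\theta)$ as well, and

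$$F_{x',R}(\theta)=F_{x,R}(\theta)-w\cdot(x'-x)+\theta .$$

Differentiating completes the proof. □

For each fixed $\theta$, the outstanding work therefore behaves like a queue that receives work at release dates and is served at unit speed.

**Theorem 2.** *Algorithm* MYOPIC *is $\varphi$–competitive for $(LP)$.*

*Proof.* Let $x$ be the computed solution and $x^*$ an optimum one. Put $\ell_t=\ell_{x(t),R_t}$, with $R_{-1}=\emptyset$ and $\ell_{-1}=0$. By Lemma 1 a) and c),

$$\Delta_t:=\ell_t-\ell_{x(t),R_{t-1}}=\ell_t-(\ell_{t-1}-1)^+\geqslant0 .$$

The work that has arrived and the work that has been done are

$$A_t=\sum_{\tau\leqslant t}\Delta_\tau\qquad\text{and}\qquad D_t=\sum_{\tau<t}\min\{1,\ell_\tau\}.$$

Since $A_t=D_t+\ell_t$, the function $A_t$ is nonincreasing in $\theta$. For large $t$, both $A_t$ and $D_t$ equal the same function $A$. By (6) we have $w\cdot x(t)=\int_0^\infty D_t$. In particular, the total weight is $\int_0^\infty A$.

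Summing Lemma 1 b) over the periods gives $F_{0,R_{t-1}}(\theta)\leqslant\int_\theta^\infty A_{t-1}$. As $x^*(t)\in O(R_{t-1})$ and $p\cdot x^*(t)\leqslant t$, we obtain

$$w\cdot x^*(t)\leqslant\min_{\theta\geqslant0}\Bigl(\theta t+\int_\theta^\infty A_{t-1}\Bigr)=\int_0^\infty\min\{t,A_{t-1}(\theta)\}\,d\theta .$$

The first term in (5) is nonnegative and the same for both solutions. It therefore suffices to show, for every fixed $\theta$, that

$$\sum_{t\geqslant0}(A-D_t)\leqslant\varphi\sum_{t\geqslant0}\bigl(A-\min\{t,A_{t-1}\}\bigr). \tag{7}$$

Cut the sequence of periods after each $\tau$ with $\ell_\tau\leqslant1$. Consider one of the resulting blocks. Say it begins at time $a$ and receives $P$ units of work in total. The queue is empty when the block begins, that is, $D_a=A_{a-1}$, and it is served at full speed in all periods of the block but the last.

Let $u=A_{a-1}+v$ with $0<v\leqslant P$. The number of $t\geqslant0$ with $u>D_t$ is $a+\lceil v\rceil$. The inequality $u>\min\{t,A_{t-1}\}$ holds whenever $t\leqslant a$ or $t<v$, hence for at least $\max\{a+1,\lceil v\rceil\}$ values of $t$. The two sums in (7) are the integrals of these counts over $u\in(0,A]$. Thus (7) follows from

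$$\int_0^P\bigl(a+\lceil v\rceil\bigr)\,dv\leqslant\varphi\int_0^P\max\{a+1,\lceil v\rceil\}\,dv .$$

Let $I=\int_0^P\lceil v\rceil\,dv\geqslant P^2/2$, so that the left hand side is $aP+I$. If $P\geqslant a$, the integral on the right is $I+a(a+1)/2$. The claim then holds because

$$aP\leqslant \frac{P^2}{2\varphi}+\frac{\varphi a^2}2\leqslant(\varphi-1)I+\varphi\,\frac{a(a+1)}2 .$$

If $P<a$, the integral on the right is $P(a+1)$, and $I\leqslant P(a+1)/2$. The ratio is then at most $3/2<\varphi$. □

The matching lower bound uses a job that names its predecessors late. An off-line solution can work on them in advance.

**Lemma 3.** *Let $Z$ be a set of jobs of total length $P$ that are released at time 0 and have no predecessors. Let $g$ be a unit job with release date $t\leqslant P$ whose set of predecessors is $Z$. Then $(LP)$ has a feasible solution that completes $Z$ and $g$ by time $P+2$ and satisfies*

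$$C_g^{LP}\leqslant\frac{P^2+t^2}{2P}+3 .$$

*Proof.* Until time $t$, raise the fractions of all jobs in $Z$ by $1/P$ per period. In the next period, raise the fraction of $g$ to $t/P$. Then raise the fractions of $Z$ and $g$ together by $1/(P+1)$ per period. All other jobs follow afterwards. By (5),

$$C_g^{LP}\leqslant t+1+\sum_{i\geqslant0}\Bigl(1-\frac tP-\frac i{P+1}\Bigr)^+\leqslant t+2+\frac{P+1}2\Bigl(1-\frac tP\Bigr)^2\leqslant\frac{P^2+t^2}{2P}+3. \qquad\square$$

**Theorem 4.** *No on-line algorithm for $(LP)$, deterministic or randomized, has a competitive ratio smaller than $\varphi$.*

*Proof.* Release $N$ jobs of length $P$ and weight 0 at time 0. At time $t=\lfloor P/\varphi\rfloor$, release a unit job $g$ of weight 1. Its only predecessor $k$ is drawn uniformly from the first $N$ jobs.

The fraction $\xi=x_k(t)$ completed by the algorithm has expectation at most $t/(NP)$. By (3) and (4), we have $x_g(t+i)\leqslant\xi+i/P$ for all $i\geqslant0$. Hence

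$$C_g^{LP}\geqslant t+\tfrac P2(1-\xi)^2\geqslant t+\tfrac P2-P\xi .$$

For some choice of $k$, the expected value of the algorithm is therefore at least $t+P/2-t/N$. By Lemma 3, its ratio is at least a quantity that tends to $(1+2/\varphi)/(1+1/\varphi^2)=\varphi$ as $N,P\to\infty$. □

## 3 A 2.903–Competitive Algorithm for the General Constrained One–Machine Scheduling Problem

Multiplying $\varphi$ by the loss incurred in rounding $(LP)$ would give a bound above 4. We do better by keeping the layers and queues of Sect. 2 and running them directly on a nonpreemptive schedule.

Number the jobs in order of release, and number simultaneously released jobs consistently with $\prec$. Let $N_g$ consist of $g$ and all its predecessors. Every released job $j$ has a *level* $d_j$, which is initially 0.

> **Algorithm** POUR–AND–WAIT
> **Input:** jobs and their predecessors, revealed over time, and a parameter $c>0$.
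> **Output:** feasible nonpreemptive schedule.
>
> **pour** When job $g$ is released, find the unique $\lambda\geqslant0$ with $\sum_{j\in N_g}p_j(\lambda-d_j)^+=w_g$. Set $d_j:=\max\{d_j,\lambda\}$ for all $j\in N_g$, including jobs that are running or completed.
>
> **wait** Whenever the machine is free at a time $s$, first pour for all jobs released so far. Then select an unfinished released job $k$ of highest level, breaking ties by smallest number. Start $k$ if $s\geqslant c\,p_k$. Otherwise stay idle and select again at time $c\,p_k$ or at the next release date, whichever comes first.

The value $\lambda$ is unique because $d_g=0$ when $g$ arrives. Since $N_g$ is closed under taking predecessors, $j\prec k$ implies $d_j\geqslant d_k$ at all times. The predecessors of a selected job are therefore completed, and the schedule is feasible.

Each pouring step can be done by sorting, so the algorithm needs $O(n^2\log n)$ arithmetic operations. It multiplies the common denominator of the levels by an integer of size at most $\sum_j p_j$. Hence all levels have polynomial encoding length.

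Fix $\theta>0$ and let $J_\theta$ be the set of jobs whose level eventually is at least $\theta$. For $j\in J_\theta$, the *payer* $g_\theta(j)$ is the job whose pouring first lifts $d_j$ to $\theta$ or above. The payer is $j$ or a successor of $j$. We call its release date $e_j$ the *entry time* of $j$. The definition of $\lambda$ says that

$$w_g=\int_0^\infty\sum_{j\in J_\theta:\ g_\theta(j)=g}p_j\ d\theta .$$

Consequently, for arbitrary numbers $X_g$,

$$\sum_{g\in J}w_gX_g=\int_0^\infty\sum_{j\in J_\theta}p_jX_{g_\theta(j)}\ d\theta. \tag{8}$$

We apply (8) both to the completion times $C_g$ of the algorithm and to those of the benchmark.

Call a point in time *$\theta$–busy* if some unfinished job has level at least $\theta$. The $\theta$–busy times form the set $\bigcup_{j\in J_\theta}[e_j,C_j)$. We call its maximal intervals *$\theta$–periods*.

A payer $g=g_\theta(j)$ itself reaches level $\theta$ at time $r_g=e_j$, so the nonempty interval $[e_j,C_g)$ is $\theta$–busy. Hence every entry time lies in a $\theta$–period, and the $\theta$–periods partition $J_\theta$. For a $\theta$–period $[t,t')$ we write

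$$K=\{j\in J_\theta: t\leqslant e_j<t'\},\qquad P=\sum_{j\in K}p_j,\qquad q=\max_{j\in K}p_j .$$

Note that $t$ is a release date, and that the payers of the jobs in $K$ are released no earlier than $t$ and completed by $t'$.

**Lemma 5.** *Every $\theta$–period satisfies $t'\leqslant\max\{(1+1/c)\,t,\ c\,q\}+P$.*

*Proof.* A job $k$ that is selected at a time $s\in[t,t')$ has level at least $\theta$. Thus $s\in[e_k,C_k)$, and $k\in K$ by the maximality of the period.

Let $\tau\geqslant t$ be the earliest time such that the machine processes jobs of $K$ throughout $[\tau,t')$. Then $t'\leqslant\tau+P$, and we are done if $\tau=t$. Otherwise, immediately before $\tau$ the machine is either idle or processing a job $i\notin K$.

In the first case it is waiting for a job of $K$, so $\tau\leqslant c\,q$. In the second case, job $i$ was started at some time $s<t$. The waiting rule gives $p_i\leqslant s/c$, and hence $\tau\leqslant s+p_i\leqslant(1+1/c)\,t$. □

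We now bound the benchmark from below. Let

$$\Lambda(t,P)=tP+\tfrac12\bigl((P-t)^+\bigr)^2 .$$

This equals $(P^2+t^2)/2$ for $t\leqslant P$ and $tP$ for $t\geqslant P$. In either case it is at least $P^2/2$.

**Lemma 6.** *The following holds for every $\theta$–period.*

*a) Every feasible solution to $(LP)$ satisfies $\sum_{j\in K}p_jC^{LP}_{g_\theta(j)}\geqslant\Lambda(t,P)$.*

*b) Every feasible schedule, with completion times $C^*$, satisfies $\sum_{j\in K}p_jC^*_{g_\theta(j)}\geqslant(P^2+q^2)/2$.*

*Proof.* By (5), the sum in part a) is at least

$$\sum_{s\geqslant0}\Bigl(P-\sum_{j\in K}p_j\,x_{g_\theta(j)}(s)\Bigr).$$

For $s<t$ the inner sum vanishes, since no payer has been released yet. For all $s$, the soft precedence constraints (4) and the capacity constraints (3) bound the inner sum by $\sum_{j\in K}p_jx_j(s)\leqslant\min\{s,P\}$. The total is therefore at least $tP+\sum_{s\geqslant t}(P-s)^+\geqslant\Lambda(t,P)$.

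For part b), use $C^*_{g_\theta(j)}\geqslant C^*_j$. Each $C_j^*$ is at least the total length of the jobs of $K$ completed by then. This gives $\sum_{j\in K}p_jC_j^*\geqslant\frac12\bigl(P^2+\sum_{j\in K}p_j^2\bigr)$. □

For $b>0$ define $\rho(b)=1+\sqrt{1+b^2}$. Since $\rho(b)(\rho(b)-2)=b^2$, the inequality of arithmetic and geometric means gives

$$P\,(b\,u+P)\leqslant\rho(b)\,\frac{P^2+u^2}2\qquad\text{for all }P,u\geqslant0, \tag{9}$$

with equality for $P=u\,\rho(b)/b$. Moreover,

$$P\,(b\,t+P)\leqslant\rho(b)\,\Lambda(t,P). \tag{10}$$

For $t\leqslant P$ this is (9), and for $t>P$ it follows from $b+1\leqslant\rho(b)$.

**Theorem 7.** *Consider Algorithm* POUR–AND–WAIT.

*a) For $c=\varphi$, its value is at most $\bigl(1+\sqrt{\varphi+2}\,\bigr)\cdot\mathrm{OPT}<2.903\cdot\mathrm{OPT}$.*

*b) Let $c_0=0.7606\ldots$ be the real root of $4c^3=c+1$. For $c=c_0$, its value is at most $(2+2c_0)\,Z_{LP}$, where $2+2c_0=3.521\ldots$*

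*Proof.* By (8) it suffices to compare the contributions of a single $\theta$–period. Put $b=1+1/c$. By Lemma 5, the algorithm contributes

$$\sum_{j\in K}p_jC_{g_\theta(j)}\leqslant Pt'\leqslant\max\{P(b\,t+P),\ P(c\,q+P)\}.$$

By (10) and Lemma 6 a), the first term is at most $\rho(b)$ times the contribution of any feasible LP solution. This includes the solution induced by an optimum schedule with integral starting times.

By (9) and Lemma 6 b), the second term is at most $\rho(c)$ times the contribution of an optimum schedule. For $c=\varphi$ we have $b=\varphi$ and $\rho(\varphi)=1+\sqrt{\varphi+2}$. This proves part a).

The second term is also at most $(1+c)P^2\leqslant(2+2c)\Lambda(t,P)$. Finally, $\rho(1+1/c)=2+2c$ is equivalent to $4c^3=c+1$. This proves part b). □

## 4 Hiding Predecessors among Weightless Jobs

A deterministic algorithm that starts a long job late pays for the delay. If it starts the job early, it is blocked when something urgent arrives. This dilemma is due to Hoogeveen and Vestjens [HV96]. We sharpen it by letting the urgent jobs depend on jobs released earlier. Garg et al. [GGKS19] observed that such late dependencies are an obstacle for flow time.

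For polynomial-time algorithms we use the following result of Bansal and Khot [BK09, Sect. 7.2], as formulated in [BN15, Theorem 4]. Under their variant of the Unique Games Conjecture, for all $\varepsilon,\delta>0$ and every positive integer $Q$, it is NP-hard to distinguish two kinds of bipartite graphs with sides $V,W$ of size $N$.

- **YES:** There are partitions $V_1,\ldots,V_Q$ of $V$ and $W_1,\ldots,W_Q$ of $W$ into classes of size at least $(1-\varepsilon)N/Q$ such that, for each $i$, all neighbors of $W_i$ lie in $V_1\cup\dots\cup V_i$.
- **NO:** Any $\delta N$ vertices of $V$ and any $\delta N$ vertices of $W$ are joined by an edge.

**Theorem 8.** *The following holds for deterministic on-line algorithms for $1|\,r_j,prec\,|\sum w_jC_j$.*

*a) No algorithm has a competitive ratio smaller than $\varphi+1=2.618\ldots$*

*b) No algorithm guarantees a value of at most $\rho'Z_{LP}$ for any $\rho'<2+2c_0$. Thus Theorem 7 b) is best possible.*

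*c) Let $c_1=1.839\ldots$ be the real root of $c^3=c^2+c+1$. Assuming* P $\neq$ NP *and the Bansal–Khot variant of the Unique Games Conjecture, no polynomial-time algorithm has a competitive ratio smaller than $1+c_1$.*

*Proof.* All three parts begin in the same way. Fix $c\in[\frac12,2]$, put $b=1+1/c$ and $\kappa=\rho(b)/b$, and note that $1<\kappa<7/3$. For a large integer $L$, release the following jobs at time 0:

- a job $h$ of length $L$ and weight 0;
- a unit successor $h'$ of $h$ with weight 1;
- $10L$ unit jobs of weight 0, called *fillers*.

Let $S$ be the time at which the algorithm starts $h$ if nothing else is released.

If $S\geqslant cL$, we release nothing else. The algorithm pays at least $(1+c)L$, whereas $\mathrm{OPT}=L+1$ and $Z_{LP}\leqslant L/2+3$ by Lemma 3. The ratios are at least

$$1+c-o(1)\ \text{ against OPT}\qquad\text{and}\qquad 2+2c-o(1)\ \text{ against }Z_{LP}. \tag{11}$$

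If $S<cL$, let $t=\max\{\lfloor S\rfloor+1,\lceil L/10\rceil\}$. Then $S<t$ and $L/10\leqslant t\leqslant2L+1$. The machine is occupied by $h$ until time $S+L\geqslant b(t-1)$. Indeed, either $t-1\leqslant S$ and $S+L>bS$, or $t-1<L/10$.

Fewer than $t$ fillers have been started before $h$. For any $P\leqslant7L$ we can thus choose a set $Z$ of $P$ fillers none of which the algorithm can start before time $b(t-1)$. At time $t$ we release unit jobs of weight $L^2$ whose predecessors lie in $Z$. In the off-line solutions below, $h$ and $h'$ come after these jobs. They contribute only $O(L)$, which is negligible.

For part a), take $c=\varphi$, so that $b=\varphi$. Let $P=t$ and release one successor of all of $Z$. It can be completed at time $t+1$, but the algorithm needs time at least $b(t-1)+t$. The ratio is at least $\varphi+1-o(1)$, as in (11).

For part b), take $c=c_0$ and $P=\lceil\kappa t\rceil$, and again release one successor of all of $Z$. By Lemma 3 and the equality case of (9), the ratio against $Z_{LP}$ is at least

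$$\frac{b(t-1)+P}{(P^2+t^2)/(2P)+3}-o(1)=\rho(b)-o(1)=2+2c_0-o(1),$$

again as in (11).

For part c), take $c=c_1$. The identity $(c+1)(c^3-c^2-c-1)=c^4-2c^2-2c-1$ shows that $c^2=1+b^2$, that is, $\rho(b)=1+c$. Suppose that a polynomial-time algorithm is $\rho'$–competitive with $\rho'<1+c$. Given a bipartite graph as above, put $L=N^2$ and simulate the algorithm. By (11), we have $S<cL$ once $N$ is large enough.

Let $P=N\lceil\kappa t/N\rceil$ and split $Z$ into $N$ equal bundles, one for each vertex of $V$. For every vertex of $W$, release a job whose predecessors are the fillers in the bundles of its neighbors.

In the YES case, process the bundles in the order $V_1,\ldots,V_Q$. Insert the jobs of $W_i$ as soon as they are released and the bundles of $V_1,\ldots,V_i$ are completed. They finish by time $\max\{t,(i/Q+\varepsilon)P\}+N$, and also by time $P+N$. By the lower bound on the class sizes, the average completion time of the new jobs is at most

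$$\frac1Q\sum_{i=1}^Q\max\Bigl\{t,\frac{iP}Q\Bigr\}+2\varepsilon P+N\leqslant\frac{P^2+t^2}{2P}+\Bigl(\frac1Q+2\varepsilon\Bigr)P+N. \tag{12}$$

In the NO case, consider the algorithm's schedule at any time before $b(t-1)+(1-\delta)P$. More than $\delta N$ bundles are unfinished, so fewer than $\delta N$ new jobs are completed. The average completion time of the new jobs is therefore at least

$$(1-\delta)\bigl(b(t-1)+(1-\delta)P\bigr). \tag{13}$$

For small enough constants $\varepsilon,\delta,1/Q$ and large $N$, the quotient of (13) and (12) is arbitrarily close to $\rho(b)$ and hence exceeds $\rho'$. The value of the algorithm's schedule then distinguishes the two cases in polynomial time, a contradiction. □

For comparison with Theorems 7 b) and 8 b), we finally determine the off-line gap of $(LP)$. The upper bound is Skutella's, and we add the matching example.

**Theorem 9.** *The supremum of $\mathrm{OPT}/Z_{LP}$ over all instances is $\sqrt e/(\sqrt e-1)$.*

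*Proof.* Skutella [Sku16, Corollary 1] shows that $\mathrm{OPT}\leqslant\frac{\sqrt e}{\sqrt e-1}\sum_jw_jM_j$ for every vector $M$ that satisfies $M_j\leqslant M_k$ for $j\prec k$ and

$$\sum_{j\in U}p_jM_j\geqslant p(U)\Bigl(\min_{j\in U}r_j+\tfrac12p(U)\Bigr)\qquad\text{for all nonempty }U\subseteq J,$$

where $p(U)=\sum_{j\in U}p_j$. By (1)–(5), the vector $M_j=C_j^{LP}-p_j/2$ satisfies these constraints. This gives the upper bound.

For the lower bound, take $h$ and $h'$ as above, with $L=2N^2$. For $i=1,\ldots,N$, add a unit job with release date $iN$ and weight $e^{1/2-i/(2N)}/(2N)$. Process each of these jobs at its release date, and advance $h$ and $h'$ at a common pace in all other periods. This LP solution has value

$$L\Bigl(\tfrac12+\int_0^{1/2}r\,e^{1/2-r}\,dr+o(1)\Bigr)=L\bigl(\sqrt e-1+o(1)\bigr).$$

A schedule that starts $h$ at time $sL$ cannot process any other job before time $(s+1)L$ unless it does so before $h$. Its value divided by $L$ is thus at least

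$$1+s+\int_0^{1/2}r\,e^{1/2-r}\,dr+\int_{\min\{s,1/2\}}^{1/2}(s+1-r)\,e^{1/2-r}\,dr-o(1),$$

where the error term is uniform in $s$. The first integral equals $\sqrt e-\frac32$ and the second equals $(\frac12-s)^+$. Hence $\mathrm{OPT}\geqslant L(\sqrt e-o(1))$. □

We have not closed the gap between $2.839$ and $2.903$ for deterministic polynomial-time algorithms.
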